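# Lower Bounds for Minimum Ratio ATSP and Directed Orienteering

Claude

*Autonomous unpublished manuscript*

**Abstract** Nagarajan and Ravi (Algorithmica, 2011) base their algorithms for directed $k$-TSP and directed orienteering on a linear relaxation of *minimum ratio ATSP*. We characterize the integrality gap of this relaxation. It equals the loss in length needed to round every fractional solution to a random tour that visits each vertex with at least its fractional probability. In particular, it is at least the Held–Karp gap for ATSP, and hence at least 2. The same construction shows that, up to an arbitrarily small loss in the constant, approximating minimum ratio ATSP is equivalent to a Lagrangian form of prize-collecting ATSP. It is also at least as hard as approximating ATSP on metrics of bounded asymmetry.

For the compact flow form of the relaxation, which has no degree constraints, a gap of $2-\varepsilon$ survives $\Omega(n^{1/4})$ levels of the sum-of-squares hierarchy. For directed orienteering, with the length bound lifted as well, it survives $\Omega(n^{1/9})$ levels. Finally, degree constraints, which do not affect the value of the ATSP relaxation, can raise the value of its lifted flow form by a factor of $2-\varepsilon$.

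**Keywords** Directed orienteering · Asymmetric TSP · Integrality gaps · Sum-of-squares

## 1 Introduction

Many routing algorithms are built on a subroutine that finds a tour of small length per vertex visited. Such a subroutine may choose its own vertices, and it may choose very few. Covering a prescribed set then takes repeated calls, and the usual analysis loses a logarithmic factor. For set cover this loss is real, since finding one set of best ratio is trivial. One might therefore expect the ratio version of a routing problem to be much easier than the version in which everything must be visited.

Nagarajan and Ravi [16] followed this plan in asymmetric metrics. They rounded a linear program for minimum ratio ATSP, losing $O(\log n)$ times the integrality gap of the Held–Karp relaxation, and derived algorithms for directed $k$-TSP and directed orienteering. Chekuri *et al.* [4] independently obtained poly-logarithmic guarantees for the latter two problems. The Held–Karp gap is now known to be constant [17]. Recently Zhao and Xiao [19] gave constant factor approximations for both problems, using a rounding of a budgeted form of the linear program. This leaves the question of how small the constants can be. We show that the freedom to choose the vertices does not bring the integrality gap below that of ATSP.

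### 1.1 Problem Definition

An instance consists of an asymmetric metric $(V,d)$ on $n$ vertices and a root $r$. Write $V'=V\setminus\{r\}$. All data are rational. Distinct vertices may be at distance zero, and a *clone* of a vertex is at distance zero from it in both directions.

An *$r$-tour* $T$ is a closed walk from $r$, possibly trivial. It has length $d(T)$ and visits $|T|$ distinct vertices of $V'$. Given prizes $\pi\ge 0$ on $V'$, the total prize of these vertices is $\pi(T)$.

*Minimum ratio ATSP* minimizes $d(T)/|T|$ over tours with $|T|\ge1$. *Directed $k$-TSP* minimizes $d(T)$ subject to $|T|\ge k$. *Directed orienteering* maximizes $|T|$ subject to $d(T)\le D$. Orienteering usually allows different origin and destination, but our lower bounds hold already when both are $r$.

A *fractional tour* is a pair $(x,y)$ with $x\ge0$, $0\le y\le1$ and

$$
\begin{aligned}
x(\delta^+(u))&=x(\delta^-(u)) &&\forall u\in V,\\
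x(\delta^+(S))&\ge y_v &&\forall S\subseteq V',\ v\in S.
\end{aligned}
$$

Equivalently, $x$ is a circulation that supports an $r$–$v$ flow of value $y_v$ for each $v\in V'$. The two relaxations of [16] minimize $d\cdot x$ over fractional tours:

- (RLP), for minimum ratio ATSP, requires $\sum_v y_v\ge1$.
- (ALP), for ATSP, requires $y\equiv1$.

Let $\Gamma_R$ and $\Gamma_A$ be their integrality gaps over instances of all sizes. The value of (ALP) is the Held–Karp bound [16, Theorem 3], and Charikar *et al.* [3] proved that $\Gamma_A\ge2$.

We also use the *coverage constant* $\Gamma_C$. It is the infimum of all $\gamma$ such that, for every metric and every fractional tour $(x,y)$, some random $r$-tour $T$ satisfies

$$
\Pr[T\text{ visits }v]\ge y_v\quad\forall v\in V',\qquad \mathbb E[d(T)]\le\gamma\, d\cdot x. \tag{1}
$$

### 1.2 Results and Paper Outline

In Sect. 2 we prove that

$$\Gamma_R=\Gamma_C\ge\Gamma_A\ge2$$

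(Theorem 1). Thus any rounding of (RLP), however few vertices its tours visit, implies a rounding with full coverage and the same factor. The factor $O(\log n)$ by which [16] bounds $\Gamma_R/\Gamma_A$ can at best be reduced to 1. We are not aware of an earlier nontrivial lower bound on $\Gamma_R$.

The construction is also a polynomial time reduction. It shows that minimum ratio ATSP has the same approximation threshold as a Lagrangian form of prize-collecting ATSP (Theorem 2). It also turns a $\rho$-approximation for the ratio problem into a $(\rho+\varepsilon)$-approximation for ATSP on metrics of bounded asymmetry (Theorem 3 and Corollary 2). We do not obtain this last reduction for arbitrary asymmetric metrics.

In Sect. 3 we apply the sum-of-squares (Lasserre) hierarchy to the compact form of the relaxation, with the flow variables lifted too. Every gap below $\Gamma_A$ survives $\Omega(n^{1/4})$ levels for the ratio problem and $\Omega(n^{1/9})$ levels for orienteering (Theorem 4). Like (RLP) and (ALP), this formulation has no degree constraints. Section 3.3 shows that their absence matters (Theorem 5).

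**Other Related Results** Watson [18] proved a gap of $3/2$ for (ALP) after one round of Sherali–Adams. He asked for a gap of 2, for more rounds, and for semidefinite lifts. Cheriyan *et al.* [5] proved a gap of $1+\frac{1-\varepsilon}{t+1}$ after $t$ rounds, with solutions that are not positive semidefinite. Theorem 4 meets these three requests for (ALP). Cheung [6] treated Lovász–Schrijver lifts of symmetric TSP. On the complexity side, [16] notes that minimum ratio ATSP is NP-complete, and orienteering is APX-hard [1].

We draw on several earlier ideas. Substituting an instance into itself is a familiar way to amplify gaps [3, 12]. The duality step in Theorem 1 follows Carr and Vempala [2]; see Könemann *et al.* [13] for its prize-collecting form. Lagrangian guarantees for tours go back to Goemans and Williamson [9]. Section 3 uses Grigoriev's knapsack functional [10], a decomposition due to Blekherman (see [15]), and the Efron–Stein decomposition [8]. Placing small weight on expensive solutions is in the spirit of the min-knapsack bounds of Kurpisz *et al.* [14]. Gutekunst and Williamson [11] used cloned vertices against semidefinite relaxations of TSP.

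## 2 Minimum Ratio ATSP

We attach a scaled copy of the instance to each of its vertices, repeat this several times, and put prizes only on the last level. A tour that skips a vertex then loses everything below it. The scaling makes a small disadvantage in one copy accumulate over the levels.

### 2.1 A Nested Instance

Fix $(V,d,r)$, prizes $\pi$, a number $\lambda>0$ and a depth $L\ge1$. For a word $\sigma=v_1\cdots v_i$ over $V'$, let

$$w(\sigma)=\prod_{j=1}^i\frac{\pi_{v_j}}{\lambda},$$

so the empty word $\varnothing$ has weight 1. The vertices of the *nested instance* are the words of length at most $L$ and a new root $\hat r$. Its metric is the shortest path metric of the following arcs.

- The *stem* consists of the arcs $(\hat r,\varnothing)$ and $(\varnothing,\hat r)$, each of length $\lambda/2$.
- For each $\sigma$ with $|\sigma|<L$, the *block* of $\sigma$ is a copy of $(V,d)$ with lengths multiplied by $w(\sigma)$. In it, $\sigma$ plays the role of $r$ and $\sigma v$ plays the role of $v$.

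A word $\sigma$ of length $L$ has prize $w(\sigma)$. All other prizes are zero.

**Lemma 1** *Let $(x,y)$ be a fractional tour with $\pi\cdot y-d\cdot x\ge\lambda$. Then the nested instance has a fractional tour $(\hat x,\hat y)$ with some total prize $P\ge1$ and length at most $\lambda P$. If $(x,y)$ is an actual tour then so is $(\hat x,\hat y)$, and if $y\equiv1$ then $\hat y\equiv1$.*

*Proof* Set $\hat y_{v_1\cdots v_i}=\prod_j y_{v_j}$. Let $\hat x$ be 1 on the stem and $\hat y_\sigma\, x$ on the block of $\sigma$. This is a circulation. The block of $\sigma$ supports a flow of value $\hat y_{\sigma v}$ from $\sigma$ to $\sigma v$. Since $\hat y$ does not increase when a word is extended, $\hat x$ supports a flow of value $\hat y_\sigma$ from $\hat r$ to every $\sigma$.

Put $p=\pi\cdot y/\lambda$. By hypothesis $p\ge1$ and $d\cdot x\le\lambda(p-1)$. Also $\sum_{|\sigma|=i}w(\sigma)\hat y_\sigma=p^i$. Hence the prize is $P=p^L$, and the length is at most

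$$\lambda+\sum_{i=0}^{L-1}p^i\lambda(p-1)=\lambda p^L.$$

The last two assertions follow from the construction. □

**Lemma 2** *Let $\rho\ge1$ and $0<\eta<1$ satisfy $\rho(1-\eta)^L<1$. Suppose we are given an $\hat r$-tour of prize $P>0$ and length at most $\rho\lambda P$. Then we can find, in time polynomial in the size of the nested instance, an $r$-tour $T$ with*

$$\rho\,\pi(T)-d(T)>(1-\eta)\rho\lambda. \tag{2}$$

*Proof* Expand the given tour into a closed walk of the same length on the arcs of the stem and the blocks. The blocks are joined in a tree at cut vertices. So the walk first enters the block of $\sigma$ at $\sigma$, and after leaving a block it can return only at the vertex where it left. For each visited $\sigma$ with $|\sigma|<L$, the arcs used in its block therefore form an $r$-tour $T_\sigma$. The word $\sigma v$ is visited exactly when $T_\sigma$ visits $v$.

We show that some $T_\sigma$ satisfies (2). Summing over visited words of length $i$, define

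$$a_i=\sum_\sigma w(\sigma),\qquad c_i=\sum_\sigma w(\sigma)\,d(T_\sigma).$$

Then $a_0=1$, $a_L\ge P$, and $a_{i+1}=\sum_\sigma w(\sigma)\pi(T_\sigma)/\lambda$. If every $T_\sigma$ violates (2), then

$$c_i\ge\rho\lambda\big(a_{i+1}-(1-\eta)a_i\big).$$

As $c_i\ge0$, we may weight these inequalities so that they telescope:

$$\sum_{i=0}^{L-1}c_i\ \ge\ \sum_{i=0}^{L-1}(1-\eta)^{L-1-i}c_i\ \ge\ \rho\lambda\big(a_L-(1-\eta)^L\big)\ >\ \rho\lambda P-\lambda.$$

The stem contributes at least $\lambda$ more. So the length exceeds $\rho\lambda P$, a contradiction. □

### 2.2 The Integrality Gap

**Theorem 1** $\Gamma_R=\Gamma_C\ge\Gamma_A\ge2$.

*Proof* Taking $y\equiv1$ in (1) gives $\Gamma_C\ge\Gamma_A$. Next, apply (1) to an optimal solution of (RLP). If $OPT$ is the minimum ratio, then

$$OPT\le OPT\cdot\mathbb E|T|\le\mathbb E[d(T)]\le\gamma\,d\cdot x.$$

Thus $\Gamma_R\le\Gamma_C$.

For the reverse inequality, fix a rational $\gamma$ with $1\le\gamma<\Gamma_C$ and a fractional tour $(x,y)$ for which (1) cannot be met. By shortcutting, only finitely many tours need to be considered. By LP duality, the least expected length of a random tour with the required visiting probabilities is

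$$\max_{\pi'\ge0}\Big(\pi'\cdot y-\max_T\big(\pi'(T)-d(T)\big)\Big).$$

This exceeds $\gamma\,d\cdot x$. Write a rational maximizer as $\pi'=\gamma\pi$, and set $\lambda=\pi\cdot y-d\cdot x$. Then

$$\max_T\big(\gamma\pi(T)-d(T)\big)<\gamma\lambda.$$

The trivial tour shows that $\lambda>0$. Choose $\eta\in(0,1)$ so that the left side is at most $(1-\eta)\gamma\lambda$, and then $L$ so that $\gamma(1-\eta)^L<1$.

Form the nested instance. By Lemma 2 with $\rho=\gamma$, every tour of length $\ell$ in it has prize at most $\ell/(\gamma\lambda)$. By Lemma 1, it has a fractional tour of prize $P\ge1$ and length at most $\lambda P$.

It remains to remove the prizes. Let $\hat n$ be the number of words, and let $Q$ be a large integer that clears the denominators of all prizes. Give each word of prize $p$ exactly $Qp$ additional clones. A nontrivial tour has length $\ell\ge\lambda$, so the number of vertices it visits is at most

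$$\hat n+\frac{Q\ell}{\gamma\lambda}\le\frac{(Q+\gamma\hat n)\,\ell}{\gamma\lambda}.$$

The minimum ratio is therefore at least $\gamma\lambda/(Q+\gamma\hat n)$.

Extend the fractional tour to the clones by two-cycles of length zero, giving each clone the $y$-value of its word. The total $y$-value is at least $QP\ge1$. Scaling down gives a solution of (RLP) of value at most $\lambda/Q$. Hence $\Gamma_R\ge\gamma Q/(Q+\gamma\hat n)$. Let $Q\to\infty$ and then $\gamma\to\Gamma_C$. □

If $\gamma<\Gamma_A$, this proof can start from a fractional tour with $y\equiv1$. The extended fractional tour then also has $y\equiv1$ before it is scaled down. This gives the instances needed in Sect. 3.

**Corollary 1** *For every $\gamma<\Gamma_A$ there is a rooted metric with some number $n_0$ of non-root vertices, and a solution of (ALP) of cost $H>0$, such that every $r$-tour satisfies $d(T)\ge\gamma H|T|/n_0$.*

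### 2.3 Application to Approximability

Given prizes, let $NET=\max_T(\pi(T)-d(T))\ge0$. A *$\rho$-Lagrangian scheme* provides, for each fixed $\eta>0$, a polynomial time algorithm that returns an $r$-tour with

$$\pi(T)-d(T)/\rho\ \ge\ (1-\eta)\,NET. \tag{3}$$

For $\eta=0$ this would be the usual Lagrangian-multiplier-preserving guarantee: length plus $\rho$ times the missed prize is at most $\rho$ times the prize-collecting optimum.

**Theorem 2** *Let $\rho\ge1$ and $\varepsilon>0$ be constants. A $\rho$-approximation algorithm for minimum ratio ATSP yields a $(\rho+\varepsilon)$-Lagrangian scheme. A $\rho$-Lagrangian scheme yields a $(\rho+\varepsilon)$-approximation algorithm for minimum ratio ATSP. Both statements also hold within symmetric metrics.*

*Proof* We first extend the ratio algorithm to the objective $d(T)/\pi(T)$. Fix a small $\zeta>0$. Guess the largest prize $p$ on an optimal tour, and delete all vertices of larger prize. With $u=\zeta p/n$, replace each remaining $v\in V'$ by $\lfloor\pi_v/u\rfloor$ clones. A tour through $j$ clones has prize at least $ju$. The rounding costs the optimal tour at most $\zeta p$, which is at most a $\zeta$ fraction of its prize. We obtain a $\rho/(1-\zeta)$-approximation, and for small $\zeta$ this factor is at most $\rho'=\rho+\varepsilon$.

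Now fix $\eta\in(0,1)$ and a constant $L$ with $\rho'(1-\eta)^L<1$. If $NET>0$, it lies between the reciprocal of a common denominator of the data and $\pi(V')$. So a geometric sequence of polynomially many values contains some $\lambda\in[(1-\eta)NET,\,NET]$.

For this $\lambda$ the nested instance has $O(n^L)$ vertices, and by Lemma 1 it has a tour of ratio at most $\lambda$. The extended algorithm finds one of ratio at most $\rho'\lambda$. Lemma 2 then gives an $r$-tour with

$$\pi(T)-d(T)/\rho'>(1-\eta)\lambda\ge(1-2\eta)NET.$$

Return the best tour over all trials, including the trivial tour. Since $\eta$ is arbitrary, this is a $\rho'$-Lagrangian scheme.

For the converse, let $c=\min_{v\in V'}(d(r,v)+d(v,r))$. The minimum ratio $OPT$ lies in $[c/n,c]$, and the case $c=0$ is immediate. Otherwise, a geometric search finds a value $p\in(OPT,(1+\zeta)OPT]$. When every vertex has prize $p$ we have $NET>0$. Then (3) with $\eta=1/2$ gives a tour with $d(T)<\rho p|T|$.

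All the constructions preserve symmetry. □

Let $ATSP$ denote the length of a shortest tour through all vertices. Let $MST$ denote the cost of a minimum spanning tree under the round-trip distances $d(u,v)+d(v,u)$.

**Theorem 3** *For constants $\rho\ge1$ and $\varepsilon>0$, a $\rho$-approximation algorithm for minimum ratio ATSP yields a polynomial time algorithm that finds a tour through all vertices of length at most $(\rho+\varepsilon)\,ATSP+\varepsilon\,MST$.*

*Proof* Root the spanning tree at $r$, and let $\pi_v$ be the round-trip distance between $v$ and its parent. Then $\pi(V')=MST$, so $MST-ATSP\le NET\le MST$. Apply the scheme of Theorem 2 with $\rho'=\rho+\varepsilon$ and $\eta=\varepsilon/\rho'$. The resulting tour satisfies

$$\pi(T)-d(T)/\rho'\ge MST-ATSP-\eta\,MST,$$

which rearranges to

$$d(T)+\rho'\big(MST-\pi(T)\big)\le\rho'\,ATSP+\varepsilon\,MST.$$

For each missed vertex, add the two-cycle to its parent. This costs $MST-\pi(T)$ in total. Following parents from any missed vertex leads to $T$, so the result is a connected Eulerian graph on $V$. Shortcut it to a tour. □

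**Corollary 2** *Fix $\beta\ge1$ and $\varepsilon>0$. For constant $\rho$, a $\rho$-approximation for minimum ratio ATSP gives a $(\rho+\varepsilon)$-approximation for ATSP on metrics with $d(u,v)\le\beta\,d(v,u)$ for all $u,v$. Minimum ratio ATSP is NP-hard to approximate within any constant below $117/116$, even on symmetric metrics.*

*Proof* On these metrics $MST\le(1+\beta)\,ATSP$, so Theorem 3 applies. Symmetric metric TSP is NP-hard to approximate within any constant below $117/116$ [7]. □

An $(\alpha,\beta)$ bi-criteria algorithm for directed $k$-TSP, in the sense of [16], exceeds the optimal length by a factor of at most $\alpha$ and visits at least $k/\beta$ vertices. Trying every $k$ turns it into an $\alpha\beta$-approximation for the ratio problem. So these lower bounds apply to the product $\alpha\beta$, however the loss is divided between length and coverage.

## 3 Directed Orienteering

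We now ask whether lifting the relaxation helps. Expressing the cut constraints through flows gives a system in variables $x_e$, $y_v$ and $f^v_e$, for all arcs $e$ and all $v\in V'$:

$$
\begin{aligned}
&x(\delta^+(u))=x(\delta^-(u)) &&\forall u,\\
&f^v(\delta^+(u))-f^v(\delta^-(u))=y_v\big(\mathbf 1[u=r]-\mathbf 1[u=v]\big) &&\forall u,v,\\
&f^v_e\,x_e=f^v_e &&\forall e,v,\\
&\xi^2=\xi &&\text{for every variable }\xi.
\end{aligned}
\tag{FLOW}
$$

A *level-$t$ solution* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2t+2$. It satisfies $\tilde{\mathbb E}[1]=1$, vanishes on all multiples of the equations within this degree, and has $\tilde{\mathbb E}[p^2]\ge0$ whenever $\deg p\le t+1$. It *respects the length bound $D$* if

$$\tilde{\mathbb E}[p^2(D-d\cdot x)]\ge0\qquad\text{whenever }\deg p\le t.$$

The lifted capacity and cut inequalities follow automatically. Modulo the equations, $x_e-f_e^v$ and $f^v_e$ are their own squares. For $v\in S\subseteq V'$, the slack $x(\delta^-(S))-y_v$ is a sum of such terms.

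We will replace each arc of the instance in Corollary 1 by many parallel routes. The equations then involve only the number of routes of each kind in use. The next lemma shows that the hierarchy accepts fractional values for these numbers, even values below one.

### 3.1 Fractional Counts

Let $\Theta$ be a finite set of *types*. For each $\tau\in\Theta$, take a vector $b_\tau\in\{0,1\}^m$ with sum $|b_\tau|$. Write $(a)_j=a(a-1)\cdots(a-j+1)$. For $k\in\mathbb R^\Theta$, define a linear functional on functions of these bits by

$$G_k\Big[\prod_\tau\prod_{i\in S_\tau}b_{\tau,i}\Big]=\prod_\tau\frac{(k_\tau)_{|S_\tau|}}{(m)_{|S_\tau|}}.$$

This is a product of Grigoriev's functionals [10]. For $k\in\{0,\dots,m\}^\Theta$ it is the average over all bit vectors with sums $k$. For every real $k$, checking on monomials gives

$$G_k\big[(|b_\tau|-k_\tau)\,q\big]=0\qquad\text{if }\deg q<m. \tag{4}$$

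Let $\mathcal H_j$ be the space of homogeneous multilinear polynomials of degree $j$ in $m$ variables that are annihilated by $\sum_i\partial/\partial b_i$. Give it the inner product of coefficient vectors. We use the following two facts, for $s\le m/2$, from the proof of Blekherman's theorem in [15].

1. Every polynomial of degree at most $s$ agrees on $\{0,1\}^m$ with a linear combination of terms $|b|^ih$, where $h\in\mathcal H_j$ and $i+j\le s$.
2. Let $h\in\mathcal H_j$ and $h'\in\mathcal H_{j'}$ with $j,j'\le s$. The average of $hh'$ over the vectors of sum $a$ is zero if $j\ne j'$. If $j=j'$, it is $\langle h,h'\rangle\,(a)_j(m-a)_j/(m)_{2j}$.

Expand a polynomial $p$ of total degree at most $s$ type by type, using orthonormal bases of the spaces $\mathcal H_j$. The two facts express $G_k[p^2]$ as a sum of terms

$$q(k)^2\prod_\tau(k_\tau)_{j_\tau}(m-k_\tau)_{j_\tau},\qquad \deg q+\sum_\tau j_\tau\le s, \tag{5}$$

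with real polynomials $q$. This identity holds on the grid $\{0,\dots,m\}^\Theta$. Both sides are polynomials in $k$ of degree at most $2s\le m$, so it holds for all real $k$.

**Lemma 3** *Let $\kappa\ge1$, $k\in[0,\kappa]^\Theta$ and $0<\zeta<1$, and let $s\ge1$ be an integer. For some $m=O(\kappa^2s^4/\zeta)$ there is a linear functional $\tilde{\mathbb E}$ on functions of the bits such that:*

1. *$\tilde{\mathbb E}[1]=1$, and $\tilde{\mathbb E}[p^2]\ge0$ whenever $\deg p\le s$.*
2. *$\tilde{\mathbb E}[|b_\tau|]\le k_\tau+\zeta$ for every $\tau$.*
3. *If an affine function $g$ vanishes at $k+\theta\mathbf 1$ for all real $\theta$, then $\tilde{\mathbb E}[g((|b_\tau|)_\tau)\,q]=0$ whenever $\deg q\le2s$.*

*Proof* Set

$$\Lambda=4\kappa s,\quad M=\frac{512\kappa^2(s+1)^4}{\zeta},\quad B=\frac{4(s+1)^2}{M},\quad m=\lceil2M+\kappa+s\rceil.$$

Let $P$ be a univariate polynomial of degree at most $s+1$, and let $A=\max_{[0,M]}|P|$. Markov's inequality for polynomials gives $|P'|\le BA/2$ on $[0,M]$. Since $B\Lambda\le1$, the value of $P$ varies by at most $A/2$ on $[0,\Lambda]$. Hence $A\le2\max_{[\Lambda,M]}|P|$, and

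$$|P'(0)|\le B\max_{[\Lambda,M]}|P|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[\Lambda,M]$, of total variation at most $B$, with $P'(0)=\int P\,d\nu$ for all such $P$. Take $P(\theta)=\theta q(\theta)$ and apply the Cauchy–Schwarz inequality. For every $q$ of degree at most $s$ we get

$$q(0)^2\le B\int\theta^2q(\theta)^2\,d|\nu|. \tag{6}$$

Let $\mu=32\kappa^2B\,|\nu|$, and define

$$\tilde{\mathbb E}=\frac{G_k+\int G_{k+\theta\mathbf 1}\,d\mu(\theta)}{1+\mu([\Lambda,M])}.$$

Property 3 follows from (4). Property 2 holds because $\int\theta\,d\mu\le32\kappa^2B^2M=\zeta$.

For Property 1, restrict one term of (5) to the line $k+\theta\mathbf 1$. It becomes $q(\theta)^2W(\theta)$, where $\deg q\le s$ and

$$W(\theta)=\prod_\tau(k_\tau+\theta)_{j_\tau}(m-k_\tau-\theta)_{j_\tau},\qquad J=\sum_\tau j_\tau\le s.$$

For $\theta\in[\Lambda,M]$ and $0\le i<s$ we have

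$$k_\tau+\theta-i\ge\frac\theta2,\qquad m-k_\tau-\theta-i\ge\frac{m-k_\tau-i}{2}>0,\qquad |k_\tau-i|\le\kappa(i+1).$$

In particular $W>0$ on $[\Lambda,M]$. If $J\le1$, then also $W(0)\ge0$, and the term contributes a nonnegative amount. If $J\ge2$, the three bounds give

$$W(\theta)\ge\frac{(\theta/4\kappa)^J}{J!}\,|W(0)|\ge\frac{\theta^2}{32\kappa^2}\,|W(0)|,$$

where the second step uses $\theta/4\kappa\ge s\ge J$. By (6), $\int q^2W\,d\mu\ge q(0)^2|W(0)|$. So the contribution is again nonnegative. □

### 3.2 The Lifted Relaxation

**Theorem 4** *Fix $\gamma$ with $1\le\gamma<\Gamma_A$; any constant in $[1,2)$ qualifies. For every $t\ge1$, each of the following holds for some rooted metric on $n$ vertices and some $D>0$.*

*(a) We have $n=O(t^4)$, and (FLOW) has a level-$t$ solution with $y\equiv1$ and $\tilde{\mathbb E}[d\cdot x]\le D$.*

*(b) We have $n=O(t^9)$, and (FLOW) has a level-$t$ solution with $y\equiv1$ that respects the length bound $D$.*

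*In both instances, every $r$-tour satisfies*

$$d(T)\ge\gamma D\,\frac{|T|}{n-1}. \tag{7}$$

*The implied constants depend only on $\gamma$.*

Part (a) gives a gap of $\gamma$ for minimum ratio ATSP, where the relaxed ratio is $\tilde{\mathbb E}[d\cdot x]/\tilde{\mathbb E}[\sum_v y_v]$. It gives the same gap for directed $k$-TSP with $k=n-1$. In part (b), the relaxation of orienteering has value $n-1$, while a feasible tour visits at most $(n-1)/\gamma$ vertices.

*Proof* Choose $\gamma_0\in(\gamma,\Gamma_A)$ and $\varepsilon>0$ with $(1+\varepsilon)^3\le\gamma_0/\gamma$. Let $(V_0,d,r)$ be the instance of Corollary 1 for $\gamma_0$, and let $z$ be its solution of (ALP), of cost $H$. Its size is a constant.

*Types and counts.* For each $v\in V_0'$, fix a unit $r$–$v$ flow $g^v\le z$. A type is a pair $(e,K)$, where $e$ is an arc of the complete digraph on $V_0$ and $K\subseteq V_0'$. Let $k_{e,K}$ be the measure of the set

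$$\big\{a\in[0,z_e):\ K=\{v:g^v_e>a\}\big\}.$$

Then $\sum_Kk_{e,K}=z_e$ and $\sum_{K\ni v}k_{e,K}=g^v_e$. So $k$ satisfies the following affine conditions:

$$\Big(\sum_Kk_{e,K}\Big)_e\text{ is a circulation, and each }\Big(\sum_{K\ni v}k_{e,K}\Big)_e\text{ is a unit }r\text{–}v\text{ flow.} \tag{8}$$

A constant vector on the complete digraph is a circulation. Hence the equations in (8) also hold at every $k+\theta\mathbf 1$.

Let $\Delta=\sum_{(e,K)}d_e$. Apply Lemma 3 with $s=t+1$ and $\zeta=\min\{1/2,\varepsilon H/\Delta\}$, so that $m=O(t^4)$. The polynomial $X=\sum_{(e,K)}d_e|b_{e,K}|$ satisfies $\tilde{\mathbb E}[X]\le(1+\varepsilon)H$.

*The instance.* Replace each $v\in V_0'$ by a cluster of $N=m|\Theta|+2$ clones, two of which are named $v$ and $\bar v$. Assign to each bit of type $((u,v),K)$ its own unnamed clone $w$ of a non-root endpoint of $(u,v)$. The *route* of this bit is $u\to w\to v$, which has length $d(u,v)$.

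Take $R$ copies of the resulting metric, each with its own bits, and identify their roots. Distances between different copies are measured through $r$. Thus $n-1=Rn_0N$.

An $r$-tour splits into $r$-tours of the copies. One that meets $j$ clusters of a copy visits at most $Nj$ vertices there, and has length at least $\gamma_0Hj/n_0$. Therefore

$$d(T)\ge\gamma_0RH\,\frac{|T|}{n-1},$$

and (7) holds with $D=(1+\varepsilon)^3RH$.

*The solution.* We substitute a constant or a single bit for each variable of (FLOW).

- Set $y\equiv1$.
- Set $x=1$ on both arcs between $\bar v$ and each other vertex of its cluster. On the two arcs of a route, let $x$ equal the bit of that route.
- For a vertex $w$ in the cluster of $v$, let $f^w=x$ on those routes of the same copy whose type $(e,K)$ has $v\in K$. Also set $f^w=1$ on the path $v\to\bar v\to w$. This path is empty if $w=v$ and is a single arc if $w=\bar v$.
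- Set all other variables to zero.

Let $\tilde{\mathbb E}$ now denote the product of the $R$ functionals from Lemma 3. A tensor product of positive semidefinite forms is positive semidefinite, so $\tilde{\mathbb E}[p^2]\ge0$ for $\deg p\le t+1$.

The last two lines of (FLOW) hold identically. Each balance or flow equation either holds identically or is a sum, over copies, of equations from (8) applied to the counts $|b_\tau|$. By Property 3 of Lemma 3, $\tilde{\mathbb E}$ is a level-$t$ solution. Moreover $d\cdot x=\sum_{c=1}^RX_c$, where $X_c$ is $X$ in copy $c$. Taking $R=1$ proves (a).

*The length bound.* Let $\deg p\le t$, and write $\|p\|^2=\tilde{\mathbb E}[p^2]$. Let $E_c$ be the operator that applies the functional of Lemma 3 to the bits of copy $c$ only. For $S\subseteq\{1,\dots,R\}$, put

$$p_S=\prod_{c\in S}(I-E_c)\prod_{c\notin S}E_c\;p.$$

These polynomials sum to $p$. They are pairwise orthogonal: if $c\in S\setminus S'$, then $E_cp_S=0$ and $p_{S'}$ does not depend on copy $c$. Each monomial of $p$ involves at most $t$ copies, so $p_S=0$ when $|S|>t$. Consequently

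$$\|E_cp\|^2\le\|p\|^2,\qquad\sum_c\|p-E_cp\|^2=\sum_S|S|\,\|p_S\|^2\le t\|p\|^2.$$

Let $U=m\Delta$. Both $X_c$ and $U-X_c$ are nonnegative combinations of bits and complemented bits, each of which is its own square. So $0\le\tilde{\mathbb E}[q^2X_c]\le U\|q\|^2$ whenever $\deg q\le t$. The Cauchy–Schwarz inequality for this quadratic form gives

$$
\begin{aligned}
\tilde{\mathbb E}[p^2X_c]&\le(1+\varepsilon)\,\tilde{\mathbb E}[(E_cp)^2X_c]+(1+1/\varepsilon)\,\tilde{\mathbb E}[(p-E_cp)^2X_c]\\
&\le(1+\varepsilon)^2H\|p\|^2+(1+1/\varepsilon)\,U\,\|p-E_cp\|^2.
\end{aligned}
$$

The second step uses the fact that $E_cp$ does not depend on copy $c$. Summing over $c$,

$$\tilde{\mathbb E}[p^2\,d\cdot x]\le\big((1+\varepsilon)^2RH+(1+1/\varepsilon)Ut\big)\|p\|^2.$$

Take $R=\lceil(1+1/\varepsilon)Ut/(\varepsilon H)\rceil=O(t^5)$. Then the right side is at most $D\|p\|^2$, and $n=O(t^9)$. This proves (b). □

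### 3.3 Some Extensions

**Degree Constraints** Nagarajan and Ravi [16, Theorem 3] showed by splitting-off that requiring every degree to be one does not change the value of (ALP). After one round of Sherali–Adams the two values can differ; Cheriyan *et al.* [5] report an example with values $9\frac13$ and $10$. For the flow formulation the difference can be much larger.

**Theorem 5** *Add to (FLOW) the equations $y\equiv1$ and $x(\delta^+(u))=1$ for all $u$. Let $W$ be any set of $\ell\ge2$ vertices containing $r$. For an absolute constant $C$, every solution of level at least $C\ell^2$ has $\tilde{\mathbb E}[d\cdot x]$ at least the length of a shortest tour through $W$.*

*Proof* Let $t$ be the level. Multiplying the degree equation at the tail of $e$ by $x_e$ gives $\sum_{e'}\tilde{\mathbb E}[(x_ex_{e'})^2]=0$, where $e'$ ranges over the other arcs with that tail. By Cauchy–Schwarz, $\tilde{\mathbb E}[x_ex_{e'}p]=0$ whenever $\deg p\le t$. The same holds for distinct arcs with a common head.

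Write $\approx$ for equality modulo the equations and these products. Every derivation below has degree $O(\ell^2)$, so $\tilde{\mathbb E}$ respects it when $C$ is large enough.

Let $f_e=(f^v_e)_{v\in W\setminus r}$. Let $o_u$ and $i_u$ be the sums of these vectors over the arcs leaving and entering $u$. For $e\in\delta^+(u)$ we have $x_eo_u\approx x_ef_e$. Hence, for any polynomial $\phi$,

$$\phi(o_u)\approx\sum_{e\in\delta^+(u)}x_e\,\phi(f_e), \tag{9}$$

and likewise for $i_u$. In particular, each coordinate of $o_u$ and $i_u$ is equivalent to its square.

For $K\subseteq W\setminus r$, let $\phi_K$ be the multilinear indicator of the 0/1 vector with support $K$. For each choice of subsets $(O_u,I_u)_{u\in W}$ of $W\setminus r$, set

$$\chi=\prod_{u\in W}\phi_{O_u}(o_u)\,\phi_{I_u}(i_u).$$

These polynomials sum to 1. Both $\chi$ and $\chi x_e\phi_K(f_e)$ are equivalent to their squares, so $\tilde{\mathbb E}$ is nonnegative on them.

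Suppose $\tilde{\mathbb E}[\chi]>0$. Multiplying the flow equations by $\chi$ shows that $O_r=W\setminus r$ and $I_r=\emptyset$. It also shows that $u\notin O_u$ and $I_u=O_u\cup\{u\}$ for every $u\in W\setminus r$. Define

$$h_K(e)=\tilde{\mathbb E}[\chi\,x_e\,\phi_K(f_e)]\,/\,\tilde{\mathbb E}[\chi]\ \ge0.$$

By (9), the net outflow of $h_K$ at $u\in W$ is $\mathbf 1[O_u=K]-\mathbf 1[I_u=K]$. At every other vertex it is zero, because $o_u\approx i_u$ there.

Net outflows sum to zero, so each $K$ occurs equally often among the sets $O_u$ and the sets $I_u$. There is thus a permutation $\psi$ of $W$ with $I_{\psi(u)}=O_u$. Along $\psi$, the size of $O_u$ drops by one at each step to a non-root vertex. Every cycle of $\psi$ must therefore contain $r$. So $\psi$ is a single cycle, and the sets $O_u$ are distinct.

It follows that $h_{O_u}$ is a unit flow from $u$ to $\psi(u)$, and it costs at least $d(u,\psi(u))$. Since $\sum_K\phi_K=1$,

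$$\tilde{\mathbb E}[\chi\,d\cdot x]\ge\tilde{\mathbb E}[\chi]\sum_{u\in W}d(u,\psi(u)).$$

Now sum over all $\chi$. Those with $\tilde{\mathbb E}[\chi]=0$ contribute a nonnegative amount. □

In the instance of Theorem 4(a), let $W$ consist of the root and one vertex from each cluster. With degree constraints, a number of levels depending only on $\gamma$ gives the exact ATSP optimum. Without them, the value stays a factor $\gamma$ below the optimum for $\Omega(n^{1/4})$ levels. So the equality in [16, Theorem 3] can fail by a factor of $2-\varepsilon$ once the flow formulation is lifted. It also follows that our construction does not extend to the flow formulation with degree constraints.

**Open Questions** We do not know whether $\Gamma_R=\Gamma_A$, or whether $\Gamma_R>2$. We also leave open whether the term $\varepsilon\,MST$ can be removed from Theorem 3. Removing it would make minimum ratio ATSP at least as hard to approximate as ATSP on all asymmetric metrics.
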